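# Greedy Sufficient Reasons for EBMs with Interaction Terms

Claude

*Autonomous unpublished manuscript*

*With an NP oracle and a small slack ε, the best ratio at order d ≥ 2 is Θ(d²/ε), unless the polynomial hierarchy collapses*

**Summary.** The EBaMl paper [1] shows that one sort finds a smallest sufficient reason of an Explainable Boosting Machine (EBM) with one margin and no interaction terms. This paper admits arbitrary terms that read at most $d$ features each.

The *radius* of a set of fixed features is the largest distance from a given centre that the prediction can reach when the other features vary. A polynomial-time greedy with an NP oracle, such as an exact MIP solver, ranks the features once. For each attainable $\eta$ and each $\varepsilon>0$, the shortest prefix of radius at most $(1+\varepsilon)\eta$ is at most $5d^2(1+1/\varepsilon)$ times as large as the smallest set of radius at most $\eta$. This ratio does not depend on the number of features, bins, terms or outputs.

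For each $d\ge2$ and each $\varepsilon$ below an absolute constant, no polynomial-time algorithm with an NP oracle improves the ratio by more than an absolute constant factor, unless the polynomial hierarchy collapses. Both bounds have a version for classifiers, in which a relative margin takes the place of $\varepsilon$. For pairwise terms, at most $q$ bins per feature and $\varepsilon\le1$, a semidefinite program replaces the oracle. It gives the ratio $2+\varepsilon$ at the radius $O(q\eta/\varepsilon)$.

## 1 Claims and scope

The claims concern models of *order* $d$, which are sums of terms that read at most $d$ features each. An EBM with pairwise terms has order 2. A sum of decision trees of depth $d$ has order $d$. Any features may interact.

**Claim 1 (one ranking).** A polynomial-time algorithm with an NP oracle ranks the features. For each attainable radius $\eta$ and each $\varepsilon>0$, some prefix has radius at most $(1+\varepsilon)\eta$ and costs at most $5d^2(1+1/\varepsilon)$ times the optimum for $\eta$ (Theorem 1, Corollary 1).

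**Claim 2 (classifier).** Let each margin of a classifier of order $d$ be at most $M$ at every input. The same algorithm finds a set that keeps the predicted class with certainty. It costs at most $5d^2M/\gamma$ times as much as any set that keeps every margin at least $\gamma>0$ (Corollary 2).

**Claim 3 (solver calls).** For given $\eta$ and $\varepsilon$, a variant makes $O(d^2(1+1/\varepsilon)\log n)$ solver calls per returned feature, where $n\ge2$ is the number of features. Each call asks for a worst completion or a cheapest counterfactual. The ratio of Claim 1 grows by a factor of 3 (Theorem 2).

**Claim 4 (optimality).** There are absolute constants $c_0,\varepsilon_0>0$ such that the ratio $c_0d^2/\varepsilon$ is $\Sigma_2^p$-hard to reach for each $d\ge2$ and each $\varepsilon\le\varepsilon_0$. Two bins per feature and one output are enough. The same holds for Claim 2 with $\gamma/M=\varepsilon$ (Theorem 3).

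**Claim 5 (pairwise terms).** Let $d=2$, let each feature have at most $q$ bins, and let $0<\varepsilon\le1$. A polynomial-time algorithm with no oracle finds a set of radius at most $1033\,q\eta/\varepsilon$. It costs at most $2+\varepsilon$ times the optimum for an attainable $\eta$ (Theorem 4). Under standard assumptions, neither the number 2 nor the exponent of $q$ can be lowered, and the result does not extend to order 3 (Theorem 5).

**Earlier work.** Barceló, Monet, Pérez and Subercaseaux [2] study the minimum sufficient reason for several classes of models. For one margin and no interactions, sorting solves it [1, 3]. Refaeli, Elboher, Katz and Bassan [4] prove that the exact problem is $\Sigma_2^p$-hard for neural additive models of some constant order. So polynomially many verification calls are not expected to solve it.

For general circuits, even polynomial approximation ratios are $\Sigma_2^p$-hard [5, 6]. Blanc, Koch, Lange, Strassle and Tan [6] also give an algorithm with an NP oracle. Its guarantee refers to the worst input of the function, and not to the optimum of the instance. I know of no earlier ratio for unrestricted interactions that is independent of $n$.

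**Borrowed ideas.** Lemmas 1 and 2 are a real-valued form of the known quadratic bound on fractional block sensitivity in terms of degree. The bound and its method come from Nisan and Szegedy [7], Kulkarni and Tal [8], and Anshu, Ben-David and Kundu [9]; see also [10]. Lemma 3 is the primal-dual argument of Bar-Yehuda and Even [11]. Encoding an existential witness so that a large explanation contains few witnesses is an idea of Umans [5]. The program of Section 6 is a block form of the Grothendieck factorization; see [12, 13] for algorithmic uses of Grothendieck's inequality. The contributions of this paper are Theorems 1 to 4.

## 2 Model

**Glossary.**

| Term | Meaning |
|---|---|
| input | One plausible bin for each feature. |
| instance | The input $c$ whose prediction is explained. |
| completion of $F$ | An input that agrees with $c$ on the set $F$ of fixed features. |
| order | The largest number of features that one term reads. |
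| radius | The largest absolute output over the completions. |
| reset | The return of some features of an input to their bins in $c$. |
| ranking | A list of all features. $F_k$ is the set of its first $k$ entries. |

**Notation 1 (data).** The set $I$ has $n$ features. Feature $i$ has a finite set $P_i$ of plausible bins, a bin $c_i\in P_i$, and a rational cost $\operatorname{cost}_i>0$. The cost of a set is the sum of the costs of its features. There are outputs $g_1,\dots,g_m$. Each output is a sum of terms that read at most $d\ge1$ features. A term is a table or a decision tree with rational values. For a vector $w$ and a set $B$, write $w(B)=\sum_{i\in B}w_i$.

**Notation 2 (radius and optimum).** For $F\subseteq I$,
$$r(F)=\max\{|g_j(y)| : 1\le j\le m,\ y\text{ is a completion of }F\}.$$
The radius does not grow when $F$ grows. A number $\eta$ is *attainable* iff $\eta\ge r(I)$. In that case $\operatorname{opt}(\eta)$ is the least cost of a set of radius at most $\eta$.

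For a regressor $f$ and an interval $[l,u]$, take $g=f-(l+u)/2$ and $\eta=(u-l)/2$. Then $r(F)\le\eta$ iff $F$ keeps the prediction in the interval. The output $g=f-f(c)$ gives a tolerance around the predicted value.

**Notation 3 (reset).** For an input $y$ and a set $B\subseteq I$, the input $y[B]$ agrees with $c$ on $B$ and with $y$ elsewhere.

**Notation 4 (Chebyshev polynomials).** $T_k$ is the polynomial of degree $k$ with $T_k(\cos x)=\cos kx$. It satisfies $T_k(\cosh x)=\cosh kx$, and $T_k(1+u)\ge1+k^2u$ for $u\ge0$. *Markov's inequality* says that a polynomial $h$ of degree at most $k$ with $|h|\le D$ on $[0,1]$ has $|h'(0)|\le2k^2D$.

## 3 The abstract result

Let $U$ be a finite nonempty set, and let $D>0$. A function $G$ on the subsets of $U$ has *order* $d$ iff it is a sum of functions of the form $B\mapsto G'(B\cap S)$ with $|S|\le d$. The drop $G(\varnothing)-G(B)$ need not be additive in $B$. The first two lemmas show that it has an additive upper bound of small total weight.

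**Lemma 1 (packing).** *Let $G$ have order $d$, with $|G|\le D$. Let $B_1,\dots,B_L\subseteq U$, with repetitions allowed. Let each element lie in at most $\nu$ of these sets, where $\nu\ge1$. Then*
$$\sum_{j=1}^L\big(G(\varnothing)-G(B_j)\big)\le\tfrac{\pi^2}{2}\,d^2\nu D.$$

**ASSUME:** the data of the lemma. **PROVE:** the bound.

⟨1⟩1 For $x\in[0,1]^U$, let $\hat G(x)$ be the mean of $G(B)$ when each $i$ enters $B$ independently with probability $x_i$. Then $\hat G$ is a polynomial of degree at most $d$, and $|\hat G|\le D$ on $[0,1]^U$.

⟨1⟩2 Let $k=\lceil\pi\sqrt\nu/2\rceil$, $a=1-\cos(\pi/k)$ and $\varphi(t)=\frac12(1-T_k(1-at))$. Then $\varphi(0)=0$ and $\varphi(1)=1$. Also $a\le\pi^2/(2k^2)\le2/\nu$, so $0\le\varphi\le1$ on $[0,\nu]$.

⟨1⟩3 For $s\in\{0,1\}^L$, let $H(s)=\hat G(x)$ with $x_i=\varphi\big(\sum_{j:\,i\in B_j}s_j\big)$. By ⟨1⟩1 and ⟨1⟩2, $H$ has degree at most $dk$, and $|H|\le D$. Its value is $G(\varnothing)$ at $0$ and $G(B_j)$ at the $j$-th unit vector.

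⟨1⟩4 Let $h(t)$ be the mean of $H(s)$ when the $s_j$ are independent and equal 1 with probability $t$. Then $h$ has degree at most $dk$, and $|h|\le D$ on $[0,1]$. By ⟨1⟩3, $-h'(0)$ is the sum in the lemma.

⟨1⟩5 By Markov's inequality, the sum is at most $2d^2\lceil\pi\sqrt\nu/2\rceil^2D$.

⟨1⟩6 **Q.E.D.** Repeat each set $b$ times and apply ⟨1⟩5 with $b\nu$. Divide by $b$, and let $b\to\infty$.

**Lemma 2 (additive envelope).** *Let $G$ have order $d$, with $|G|\le D$. There is a probability vector $p$ on $U$ such that*
$$G(\varnothing)-G(B)\le5d^2D\,p(B)\qquad\text{for each }B\subseteq U.$$

**ASSUME:** the data of the lemma. **PROVE:** $p$ exists.

⟨1⟩1 Minimize $w(U)$ over $w\ge0$, subject to $w(B)\ge G(\varnothing)-G(B)$ for each nonempty $B$. This linear program is feasible and bounded.

⟨1⟩2 Its dual maximizes $\sum_B\mu_B(G(\varnothing)-G(B))$ over $\mu\ge0$ with $\sum_{B\ni i}\mu_B\le1$ for each $i$. An optimal vertex is rational. Let $\nu$ be a common denominator of its entries.

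⟨1⟩3 Apply Lemma 1 to $\nu\mu_B$ copies of each set $B$. The optimum is at most $\frac{\pi^2}{2}d^2D<5d^2D$.

⟨1⟩4 **Q.E.D.** Increase one entry of an optimal $w$ until $w(U)=5d^2D$, and let $p=w/w(U)$.

**Definition 1 (greedy rule).** Each feature starts with the load 0, and $F_0=\varnothing$. Round $k$ receives a probability vector $p^k$ supported on $I\setminus F_{k-1}$. It adds $t_kp^k_i$ to the load of each feature $i$. Here $t_k\ge0$ is the largest number for which no load exceeds the cost of its feature. The round then appends one feature outside $F_{k-1}$ whose load equals its cost. This gives $F_k$.

**Lemma 3 (loads).** *Let $F^*\subseteq I$ and $\alpha>0$. If $p^\ell(F^*)\ge\alpha$ for each $\ell\le k$, then $\operatorname{cost}(F_k)\le\operatorname{cost}(F^*)/\alpha$.*

The total load after round $k$ is $T=t_1+\dots+t_k$. Each feature of $F_k$ carries its full cost, so $\operatorname{cost}(F_k)\le T$. The load on $F^*$ is at least $\alpha T$ and at most $\operatorname{cost}(F^*)$.

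If each $p^k$ has polynomial bit length, so do the loads. Indeed, each round multiplies their common denominator by an integer of polynomial length that depends only on $p^k$ and the appended feature.

## 4 Application to EBMs

The algorithm takes the worst completion of the current set and builds an envelope for its resets. A good set $F^*$ must repair this completion. So $F^*$ has a large weight in the envelope, although the algorithm does not know $F^*$.

**Theorem 1 (one ranking).** *For a model of order $d$, a polynomial-time algorithm with an NP oracle computes a ranking with this property. For each $F^*\subseteq I$ and each $k\ge1$ with $r(F_{k-1})>r(F^*)$,*
$$\operatorname{cost}(F_k)\le\frac{5d^2}{1-r(F^*)/r(F_{k-1})}\,\operatorname{cost}(F^*).$$

**ASSUME:** the model of Section 2. **PROVE:** the greedy rule with the vectors below has the property.

⟨1⟩1 In round $\ell$, let $U=I\setminus F_{\ell-1}$ and $D=r(F_{\ell-1})$. If $D=0$, take any $p^\ell$. Otherwise find a completion $y$ of $F_{\ell-1}$, an output $g_j$ and a sign $s$ with $s\,g_j(y)=D$. Put $G(B)=s\,g_j(y[B])$ for $B\subseteq U$.

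⟨1⟩2 $G$ has order $d$. Each $y[B]$ is a completion of $F_{\ell-1}$, so $|G|\le D$. Take for $p^\ell$ a vector given by Lemma 2.

⟨1⟩3 A round takes polynomial time with the oracle.

- ⟨2⟩1 Binary search and self-reduction find $D$, $y$, $j$ and $s$.
- ⟨2⟩2 The vectors of Lemma 2 form a nonempty polytope whose constraints have polynomial bit length. The existence of a set $B$ with a violated constraint is an NP question, and self-reduction finds such a set.
- ⟨2⟩3 **Q.E.D.** With this separation oracle, the ellipsoid method finds a vertex in polynomial time [14].

⟨1⟩4 Let $\ell\le k$. Then $D\ge r(F_{k-1})>0$. The input $y[F^*\cap U]$ is a completion of $F^*$, because $y$ already agrees with $c$ outside $U$. Hence $G(F^*\cap U)\le r(F^*)$.

⟨1⟩5 By Lemma 2 and ⟨1⟩4,
$$p^\ell(F^*)\ge\frac{D-r(F^*)}{5d^2D}\ge\frac{1-r(F^*)/r(F_{k-1})}{5d^2}.$$

⟨1⟩6 **Q.E.D.** by ⟨1⟩5 and Lemma 3.

**Corollary 1 (regressor).** *Let $\eta$ be attainable and $\varepsilon>0$. In the ranking of Theorem 1, the shortest prefix of radius at most $(1+\varepsilon)\eta$ costs at most $5d^2(1+1/\varepsilon)\operatorname{opt}(\eta)$.*

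Let $F_k$ be this prefix, and let $F^*$ be optimal for $\eta$. The case $k=0$ is clear. Otherwise $r(F_{k-1})>(1+\varepsilon)r(F^*)$, and Theorem 1 gives the bound.

A user who cannot widen the interval can apply the corollary to $\eta/(1+\varepsilon)$, if this number is attainable. The answer is then valid for the original interval. Only the comparison uses the narrower one.

**Corollary 2 (classifier).** *Let the margins $\mu_1,\dots,\mu_m$ of a decision have order $d$, and let each be at most $M$ at every input. Rank the features for the outputs $g_j=M-\mu_j$. Let $F^*$ keep every margin at least $\gamma>0$ at every completion. Then the shortest prefix that keeps every margin positive costs at most $5d^2(M/\gamma)\operatorname{cost}(F^*)$.*

The outputs are not negative, so a set keeps every margin positive iff its radius is below $M$. Also $r(F^*)\le M-\gamma$. If the shortest such prefix is $F_k$ with $k\ge1$, then $r(F_{k-1})\ge M$. Theorem 1 gives the bound.

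This does not contradict the logarithmic lower bound of [1] for many classes. In that reduction $M/\gamma$ is not bounded.

The next variant needs no ellipsoid method. A *worst completion* call returns $D$, $y$, $j$ and $s$ of step ⟨1⟩1 above. Call $B\subseteq U$ a *repair* iff $G(B)\le\eta$. A *cheapest repair* call returns a repair of least weight for given weights. It is a weighted counterfactual query at $y$, in which a feature may move only to its bin in $c$.

**Theorem 2 (solver calls).** *Let the model have order $d$, let $\eta$ be attainable, and let $K=5d^2(1+1/\varepsilon)$ with $\varepsilon>0$. An algorithm finds a set $F$ with $r(F)\le(1+\varepsilon)\eta$ and $\operatorname{cost}(F)\le3K\operatorname{opt}(\eta)$. It makes at most $|F|(2K\log_2n+2)+1$ calls of the two kinds.*

**ASSUME:** the data of the theorem. **PROVE:** the bounds for the procedure of ⟨1⟩1.

⟨1⟩1 Each round asks for a worst completion, and the algorithm stops if $D\le(1+\varepsilon)\eta$. Otherwise set $u_i=1$ for each $i\in U$. While the cheapest repair $B$ has $u(B)<u(U)/(3K)$, double the weights in $B$. Then give $u/u(U)$ to the greedy rule. A repair always exists, because $G(U)\le r(I)\le\eta$.

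⟨1⟩2 A round has at most $2K\log_2n$ doublings.

- ⟨2⟩1 After $L$ doublings, $u(U)\le n(1+1/(3K))^L$. So each feature lies in at most $\log_2n+L/(2K)$ of the $L$ doubled sets.
- ⟨2⟩2 Let $p$ be given by Lemma 2. Each repair $B$ has $p(B)\ge1/K$, because $D>(1+\varepsilon)\eta$.
- ⟨2⟩3 **Q.E.D.** The sum of $p(B)$ over the doubled sets gives $L/K\le\log_2n+L/(2K)$.

⟨1⟩3 Let $F^*$ be optimal for $\eta$. The set $F^*\cap U$ is a repair. So its share of the weight is at least $1/(3K)$ when the doublings end.

⟨1⟩4 **Q.E.D.** Lemma 3 bounds the cost. A round with $L$ doublings makes $L+2$ calls, and the final test makes one.

## 5 A better ratio is $\Sigma_2^p$-hard

The source problem has a Boolean formula $\Phi(\alpha,\beta)$ with $\alpha\in\{0,1\}^a$. Call $\alpha$ *good* iff $\Phi(\alpha,\beta)$ is true for every $\beta$. It is $\Sigma_2^p$-complete to decide whether a good $\alpha$ exists.

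In the reduction, a small explanation spells a codeword of a good $\alpha$. A completion attacks an explanation by refuting every codeword that the explanation almost contains. A Chebyshev polynomial detects one missing symbol among $N$ with a signal of size about $d^2/N$. The proof uses two published results.

**Fact 1 (list decoding [15]).** Given $n'$ distinct points of $\mathbb F^2$, for a finite field $\mathbb F$, one can list all polynomials of degree at most $a$ that pass through more than $\sqrt{an'}$ of them. The time is polynomial in $n'$ and $|\mathbb F|$.

**Fact 2 (proofs of proximity [16, 17]).** There are a rational constant $\kappa\in(0,1/144]$ and a polynomial-time map from a circuit with input $X$ to a 3-CNF in $X$ and new variables, with two properties.

1. Each accepted input extends to a satisfying assignment.
2. If an assignment falsifies less than a fraction $\kappa$ of the clauses, its part $X$ differs from an accepted input in at most $1/64$ of the bits.

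**Lemma 4 (the code).** *Fix a power of two $N\ge2$. There are a set $J$ of $k=\operatorname{poly}(a)$ positions and a polynomial-time map $E:\{0,1\}^a\to[N]^J$ with this property. Given $\Lambda\subseteq J\times[N]$ with $|\Lambda|\le kN/16$, one can list in polynomial time all $\alpha$ with $(j,E(\alpha)_j)\in\Lambda$ for at least $7k/8$ positions $j$.*

Call these strings $\alpha$ *close to* $\Lambda$.

**ASSUME:** $N$ and $a$. **PROVE:** such a code exists.

⟨1⟩1 Let $Q$ be the least power of two above $64aN$, and let $\mathbb F$ be the field of size $Q$. Let $\operatorname{pr}:\mathbb F\to[N]$ have fibres of equal size. Let $f_\alpha$ be the polynomial whose coefficients are the bits of $\alpha$. Put $J=\mathbb F^3$ and $E(\alpha)_{(u,s,t)}=\operatorname{pr}(sf_\alpha(u)+t)$.

⟨1⟩2 For $u\in\mathbb F$, let $\Lambda_u$ be the set of triples $(s,t,\sigma)$ with $((u,s,t),\sigma)\in\Lambda$. Let $\lambda_u=|\Lambda_u|/(Q^2N)$. Let $\tau_u(v)$ be the fraction of pairs $(s,t)$ with $(s,t,\operatorname{pr}(sv+t))\in\Lambda_u$. Put $L_u=\{v\in\mathbb F:\tau_u(v)-\lambda_u\ge1/4\}$.

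⟨1⟩3 $|L_u|\le16N$.

- ⟨2⟩1 For functions of $(s,t,\sigma)$, use the inner product that averages over $(s,t)$ and sums over $\sigma$. Let $\chi_v=\mathbf 1[\operatorname{pr}(sv+t)=\sigma]-1/N$.
- ⟨2⟩2 Each $\chi_v$ has norm at most 1. They are orthogonal, because $(sv+t,sv'+t)$ is uniform on $\mathbb F^2$ for $v\ne v'$.
- ⟨2⟩3 **Q.E.D.** The indicator of $\Lambda_u$ has squared norm at most $N$. Its inner product with $\chi_v$ is $\tau_u(v)-\lambda_u$. Apply Bessel's inequality.

⟨1⟩4 Let $\alpha$ be close to $\Lambda$. At most $Q/4$ values $u$ have $\tau_u(f_\alpha(u))<1/2$, and at most $Q/4$ have $\lambda_u>1/4$. So $f_\alpha(u)\in L_u$ for at least $Q/2$ values $u$.

⟨1⟩5 **Q.E.D.** There are at most $16NQ$ points $(u,v)$ with $v\in L_u$, and $Q/2>\sqrt{16aNQ}$. Apply Fact 1 and test each candidate.

**Lemma 5 (the penalty).** *Fix an integer $e\ge1$ and a power of two $N\ge\max(2,e^2)$. Let $\theta=\kappa e^2/N$. From $\Phi$ one can build in polynomial time a polynomial $\Pi(z,x)$ of degree at most $2e$, in bits $z_{j,\sigma}$ for $(j,\sigma)\in J\times[N]$ and further bits $x$. It satisfies $0\le\Pi\le12$ and the following.*

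- *(a) If $\alpha$ is good and $z_{j,E(\alpha)_j}=1$ for each $j$, then $\Pi(z,x)\ge\theta$ for each $x$.*
- *(b) If no $\alpha$ is good and $z$ has at most $kN/16$ ones, then $\Pi(z,x)=0$ for some $x$.*
- *(c) If $z$ is all ones and $x$ is all zeros, then $\Pi(z,x)\ge\theta$.*

**ASSUME:** $\Phi$, $e$ and $N$. **PROVE:** $\Pi$ exists.

⟨1⟩1 For each position $j$, take a table of bits $H_j(\rho)$ indexed by $\rho\in\{0,1\}^N$. The tables $H$ *encode* $\Lambda$ iff $H_j(\rho)=\sum_{\sigma:(j,\sigma)\in\Lambda}\rho_\sigma\bmod2$ for all $j$ and $\rho$. Let $\rho^\sigma$ be $\rho$ with bit $\sigma$ flipped. For such tables, $H_j(\rho)\ne H_j(\rho^\sigma)$ iff $(j,\sigma)\in\Lambda$.

⟨1⟩2 Call $H$ *valid* iff it encodes a set $\Lambda$ with $|\Lambda|\le kN/16$ to which no good string is close. There is a 3-CNF $\Psi$ in $H$ and further bits with two properties. Each valid $H$ extends to a satisfying assignment. If an assignment falsifies less than a fraction $\kappa$ of $\Psi$, then $H$ differs from a valid $H'$ in at most $1/32$ of its bits.

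- ⟨2⟩1 Validity has a witness $W$. It gives a falsifying $\beta$ for each $\alpha$ close to $\Lambda$. By Lemma 4, a circuit of polynomial size checks $(H,W)$.
- ⟨2⟩2 Repeat $H$ in the input until its copies fill at least half of it. Let the circuit also check that the copies agree.
- ⟨2⟩3 **Q.E.D.** Apply Fact 2, and then identify the variables of the copies.

⟨1⟩3 Give each clause with literals $l_1,l_2,l_3$ two private bits $s,s'$ and the *value* $(l_1+l_2+l_3-1-s-s')^2$. This has degree 2 and is an integer in $[0,9]$. It is at least 1 if the clause is false. If the clause is true, some choice of $s,s'$ makes it 0.

⟨1⟩4 For each $j$, $\rho$ and $\sigma$, add the clauses
$$\neg z_{j,\sigma}\vee H_j(\rho)\vee H_j(\rho^\sigma),\qquad \neg z_{j,\sigma}\vee\neg H_j(\rho)\vee\neg H_j(\rho^\sigma).$$
Let $t_{j,\rho}$ be the sum of the values of the $2N$ clauses for $(j,\rho)$. It is an integer in $[0,18N]$.

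⟨1⟩5 Put
$$\psi(t)=T_e\Big(1+\frac1{9N}\Big)-T_e\Big(1+\frac{1-t}{9N}\Big).$$
Then $\psi(0)=0$, and $e^2/(9N)\le\psi(t)\le3$ for $1\le t\le18N$. Indeed, the second term lies in $[-1,1]$ there. The first term lies between $1+e^2/(9N)$ and $\cosh\big(e\sqrt{2/(9N)}\big)<2$.

⟨1⟩6 Let $\Pi$ be the mean value of the clauses of $\Psi$, plus the mean of $\psi(t_{j,\rho})$ over $(j,\rho)$. Let $x$ hold all bits other than $z$. Then $0\le\Pi\le12$, and the degree is at most $2e$. The expansion into monomials has polynomial size, because $e$ and $N$ are fixed.

⟨1⟩7 (a) holds.

- ⟨2⟩1 If a fraction $\kappa$ or more of $\Psi$ is false, then $\Pi\ge\kappa\ge\theta$. Otherwise take $H'$ from ⟨1⟩2, and let it encode $\Lambda'$.
- ⟨2⟩2 Choose $(j,\rho)$ uniformly, and let $\sigma=E(\alpha)_j$. The good string $\alpha$ is not close to $\Lambda'$. So $H'_j(\rho)=H'_j(\rho^\sigma)$ with probability above $1/8$.
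- ⟨2⟩3 Each of $(j,\rho)$ and $(j,\rho^\sigma)$ is uniform. So $H_j(\rho)=H_j(\rho^\sigma)$ with probability above $1/8-2/32=1/16$.
- ⟨2⟩4 **Q.E.D.** In that event a clause of ⟨1⟩4 is false, because $z_{j,\sigma}=1$. By ⟨1⟩5, $\Pi\ge e^2/(144N)\ge\theta$.

⟨1⟩8 (b) holds. Let $H$ encode the set of ones of $z$. It is valid, because no string is good. So $\Psi$ can be satisfied, and every clause of ⟨1⟩4 is true. Choose the private bits to make every value 0.

⟨1⟩9 (c) holds. The first clause of ⟨1⟩4 is false for all $j,\rho,\sigma$, so $\Pi\ge e^2/(9N)\ge\theta$.

⟨1⟩10 **Q.E.D.** by ⟨1⟩6 to ⟨1⟩9.

**Theorem 3 (the ratio is optimal).** *There are constants $c_0,\varepsilon_0>0$ with this property. Fix $d\ge2$ and $0<\varepsilon\le\varepsilon_0$. For models of order $d$ with two bins per feature, it is $\Sigma_2^p$-hard to distinguish the two cases of (a), and also the two cases of (b).*

- *(a) The input is one output $g$ with $g(c)=0$, a radius $\eta>0$ and a number $k$. Either some set of $k$ features has radius at most $\eta$, or each set of at most $c_0d^2k/\varepsilon$ features has radius above $(1+\varepsilon)\eta$.*
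- *(b) The input is one margin $\mu$ with $|\mu|\le1$ and $\mu(c)\ge\varepsilon$, and a number $k$. Either some set of $k$ features keeps $\mu\ge\varepsilon$, or no set of at most $c_0d^2k/\varepsilon$ features keeps $\mu>0$.*

**ASSUME:** $d$, $\varepsilon$ and a formula $\Phi$. **PROVE:** a reduction gives the first cases if a good string exists, and the second cases otherwise.

⟨1⟩1 Put $\varepsilon_0=\kappa/3200$, $c_0=\kappa/28800$ and $e=\lfloor d/2\rfloor\ge d/3$. Let $N$ be the largest power of two with $N\le\kappa e^2/(100\varepsilon)$. Then $N\ge16e^2$ and $N/16\ge c_0d^2/\varepsilon$. Take $\Pi$, $k$ and $\theta$ from Lemma 5. Then $100\varepsilon\le\theta\le1$.

⟨1⟩2 The features are the bits $z$ and $R=\lceil5kN/\theta\rceil$ disjoint *blocks*. Block $\ell$ has a copy $x^\ell$ of the bits $x$ and one more bit $b_\ell$. In the instance, $z$ is all ones and every other bit is 0.

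⟨1⟩3 Let $\bar\Pi$ be the mean of $\Pi(z,x^\ell)$ over the blocks, and let $\bar b$ be the mean of $b_\ell$. Let $\Pi_0$ be $\bar\Pi$ at the instance. Put
$$g=24\bar b-\bar\Pi+\Pi_0,\qquad\eta=24+\Pi_0-\theta,\qquad\mu=\frac{\bar\Pi-\theta/2}{12}.$$
Both functions have order at most $d$. Also $g(c)=0$, $23\le\eta\le36$ and $|\mu|\le1$. Lemma 5(c) gives $\mu(c)\ge\theta/24\ge\varepsilon$.

⟨1⟩4 **Case** $\alpha$ is good. Fix the $k$ features $z_{j,E(\alpha)_j}$. By Lemma 5(a), each completion has $\bar\Pi\ge\theta$. Hence $-12\le g\le\eta$ and $\mu\ge\theta/24\ge\varepsilon$.

⟨1⟩5 **Case** no string is good. Let $|F|\le kN/16$.

- ⟨2⟩1 $F$ meets at most $kN/16\le\theta R/80$ blocks.
- ⟨2⟩2 Set each bit of $z$ outside $F$ to 0. In each block that $F$ does not meet, set $b_\ell=1$ and use Lemma 5(b) to get $\Pi(z,x^\ell)=0$. Keep the other blocks as in the instance. This is a completion of $F$.
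- ⟨2⟩3 It has $g\ge24+\Pi_0-36\theta/80>\eta+\theta/2$. Also $\theta/2\ge50\varepsilon>\varepsilon\eta$.
- ⟨2⟩4 **Q.E.D.** By ⟨2⟩3, $r(F)>(1+\varepsilon)\eta$. The same completion has $\bar\Pi\le12\theta/80<\theta/2$, so $\mu<0$.

⟨1⟩6 **Q.E.D.** by ⟨1⟩4, ⟨1⟩5 and $N/16\ge c_0d^2/\varepsilon$.

**Corollary 3 (no better algorithm with an oracle).** *Let $d\ge2$ and $0<\varepsilon\le\varepsilon_0$. Suppose that a polynomial-time algorithm with an NP oracle reaches the ratio $c_0d^2/\varepsilon$ in the task of Corollary 1, or in the task of Corollary 2 with $\gamma/M=\varepsilon$. Then $\Sigma_2^p=\mathrm P^{\mathrm{NP}}$, and the polynomial hierarchy collapses.*

Run the algorithm with unit costs. Its set has at most $c_0d^2k/\varepsilon$ features in the first case of Theorem 3, and more in the second case.

## 6 Pairwise terms without a solver

Let $d=2$, and let each feature have at most $q$ plausible bins. Fix one output $g$. Vectors $\xi$ have an entry $\xi_{ia}$ for each feature $i$ and each bin $a\in P_i\setminus\{c_i\}$. Write $\xi_i$ for the entries of feature $i$. An input $y$ gives the vector with $\xi_{ia}=\mathbf 1[y_i=a]$. For this vector,
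$$g(y)-g(c)=A[\xi]:=\xi^{\mathsf T}A\xi .$$

Here $A$ is a symmetric matrix. The entry $A_{ia,ia}$ is the effect of moving feature $i$ alone to $a$. For $i\ne j$, the entry $A_{ia,jb}$ is half of the extra effect of making both moves together. The entries $A_{ia,ib}$ with $a\ne b$ are zero.

**Definition 2 (certificate).** A vector $w\ge0$ on $U\subseteq I$ is a *certificate* for $U$ iff $|A[\xi]|\le\sum_{i\in U}w_i\|\xi_i\|_2^2$ for each real vector $\xi$ supported on $U$. Let $S(U)$ be the least total weight of a certificate for $U$.

A certificate shows that each completion of $I\setminus U$ has $|g(y)-g(c)|\le w(U)$. Its condition says that two matrices are positive semidefinite. For a rational $w$, this can be checked exactly in polynomial time.

**Lemma 6 (light certificates exist).** *If each completion of $I\setminus V$ has $|g(y)-g(c)|\le D$, then $S(V)\le43qD$.*

**ASSUME:** the bound on the completions. **PROVE:** $S(V)\le43qD$.

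⟨1⟩1 Let $A^\circ$ be $A$ with its diagonal set to zero. Let $\ell(\xi)=\sum A_{ia,ia}\xi_{ia}$ and $h(\xi)=\ell(\xi)+A^\circ[\xi]$. Let $\mathcal K$ be the set of vectors $\xi\ge0$ supported on $V$ with $\|\xi_i\|_1\le1$ for each $i$.

⟨1⟩2 $|h|\le D$ on $\mathcal K$. Indeed, $h(\xi)$ is the mean of $g(y)-g(c)$ when each feature $i$ independently moves to $a$ with probability $\xi_{ia}$.

⟨1⟩3 The diagonal of $A$ has a certificate of weight at most $10D$. Take $w_i=\max_a|A_{ia,ia}|$. The identity $\ell(\xi)=4h(\xi/2)-h(\xi)$ gives $|\ell|\le5D$ on $\mathcal K$. Apply this once to the maximizing entries that are positive, and once to those that are negative.

⟨1⟩4 For $\xi,\zeta\in\mathcal K$,
$$\xi^{\mathsf T}A^\circ\zeta=2\big(h((\xi+\zeta)/2)-h(\xi/2)-h(\zeta/2)\big).$$
This is at most $6D$ in absolute value. A split into positive and negative parts gives the bound $24D$ for all vectors on $V$ with $\|\xi_i\|_1,\|\zeta_i\|_1\le1$.

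⟨1⟩5 $A^\circ$ has a certificate of weight at most $43(q-1)D$.

- ⟨2⟩1 The program for the least weight is strictly feasible. By semidefinite duality, its value is the maximum of $\langle A^\circ,X-Y\rangle$ over $X,Y\succeq0$ on $V$ with $\sum_a(X+Y)_{ia,ia}\le1$ for each $i$.
- ⟨2⟩2 Let $X$ and $Y$ be the Gram matrices of vectors $x_{ia}$ and $y_{ia}$. Put $u_{ia}=(x_{ia},y_{ia})$ and $v_{ia}=(x_{ia},-y_{ia})$. The objective is $\sum A^\circ_{ia,jb}\langle u_{ia},v_{jb}\rangle$.
- ⟨2⟩3 The vectors $u_{ia}$ and $v_{ia}$ have the same length $\nu_{ia}$. By Cauchy–Schwarz, $\sum_a\nu_{ia}\le\sqrt{q-1}$.
- ⟨2⟩4 By Grothendieck's inequality, the objective is at most $K_G\sum A^\circ_{ia,jb}\nu_{ia}\nu_{jb}s_{ia}t_{jb}$ for some signs $s_{ia},t_{jb}$. Here $K_G<1.79$ [18].
- ⟨2⟩5 **Q.E.D.** By ⟨2⟩3 and ⟨1⟩4, this is at most $24K_G(q-1)D$.

⟨1⟩6 **Q.E.D.** Add the certificates of ⟨1⟩3 and ⟨1⟩5.

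A vertex cover contains at least half of the ends of each edge. The next lemma is the matching statement for a nearly optimal certificate.

**Lemma 7 (half of the weight).** *Let $0<\delta<1$, and let $w$ be a certificate for $U$ with $w(U)\le(1+\delta^2)S(U)$. Then each $B\subseteq U$ has*
$$w(B)\ge(\tfrac12-\delta)\,w(U)-S(U\setminus B).$$

**ASSUME:** $V=U\setminus B$, and $v$ is an optimal certificate for $V$. **PROVE:** the bound.

⟨1⟩1 Let $a=1+\delta$ and $\lambda=(1+1/a)/2\in[0,1]$. For $\xi=\xi_B+\xi_V$, put $\xi^\pm=\sqrt a\,\xi_B\pm\xi_V/\sqrt a$. Expanding the right side shows that
$$A[\xi]=\lambda A[\xi^+]-(1-\lambda)A[\xi^-]+(1-a^{-2})A[\xi_V].$$

⟨1⟩2 Bound the first two terms with $w$ and the last with $v$. This gives a certificate for $U$ with the entries $aw_i$ on $B$ and $w_i/a+(1-a^{-2})v_i$ on $V$.

⟨1⟩3 Use $1/a\le1-\delta+\delta^2$ and $1-a^{-2}\le2\delta$. By ⟨1⟩2,
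$$(1-\delta^2)w(U)\le S(U)\le(1+\delta^2)w(U)+\delta\big(w(B)-w(V)\big)+2\delta S(V).$$

⟨1⟩4 **Q.E.D.** Substitute $w(V)=w(U)-w(B)$ and divide by $2\delta$.

**Theorem 4 (pairwise terms).** *Let the model have order 2 and at most $q$ plausible bins per feature. Let $\eta$ be attainable and $0<\varepsilon\le1$, both rational. A deterministic polynomial-time algorithm with no oracle finds a set $F$ with*
$$\operatorname{cost}(F)\le(2+\varepsilon)\operatorname{opt}(\eta),\qquad r(F)\le1033\,q\eta/\varepsilon .$$

**ASSUME:** $\delta=\varepsilon/12$, and $F^*$ is optimal for $\eta$. **PROVE:** the bounds for the procedure of ⟨1⟩1.

⟨1⟩1 In each round, let $U$ be the set of features that are not yet fixed. For each output, compute a rational certificate with $w(U)\le(1+\delta^2)S(U)$. Stop if each has $w(U)\le86q\eta/\delta$. Otherwise take the heaviest one, and give $w/w(U)$ to the greedy rule.

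⟨1⟩2 A round takes polynomial time. If $A$ vanishes on $U$, take $w=0$. Otherwise $S(U)$ is at least the largest absolute entry of $A$ on $U$. So an additive approximation by the ellipsoid method is enough [14]. Adding the error bound to each entry makes an almost feasible vector feasible.

⟨1⟩3 Each completion of $F^*$ has $|g(y)-g(c)|\le2\eta$. By Lemma 6, $S(U\setminus F^*)\le86q\eta$. In a round that does not stop, this is less than $\delta w(U)$.

⟨1⟩4 By Lemma 7, such a round has $w(F^*\cap U)\ge(\frac12-2\delta)w(U)$. Lemma 3 gives the ratio $2/(1-\varepsilon/3)\le2+\varepsilon$.

⟨1⟩5 **Q.E.D.** At the end, each output satisfies $|g(y)|\le|g(c)|+w(U)\le\eta+1032\,q\eta/\varepsilon$ at each completion.

Say that an algorithm has *ratio* $\rho$ and *widening* $C$ iff it returns a set of cost at most $\rho\operatorname{opt}(\eta)$ and radius at most $C\eta$, for each attainable $\eta$. The limits of Theorem 4 follow directly from known hardness results.

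**Theorem 5 (limits without a solver).** *Consider polynomial-time algorithms with no oracle, a finite ratio and a finite widening.*

- *(a) The ratio $\rho$ for order 2 and two bins gives the ratio $\rho$ for Vertex Cover.*
- *(b) Let $\gamma>0$, and let $q_0$ be a large enough power of two. For order 2 and $q_0+1$ bins, a widening below $q_0^{1-\gamma}/2$ implies $\mathrm P=\mathrm{NP}$.*
- *(c) For order 3 and two bins, any constant widening implies $\mathrm P=\mathrm{NP}$.*

**ASSUME:** such an algorithm. **PROVE:** (a)–(c).

⟨1⟩1 For (a), take bins $\{0,1\}$, the instance $c=0$ and $\eta=0$. Let $g$ be the sum of $y_iy_j$ over the edges of a graph. The sets of radius 0 are exactly the vertex covers.

⟨1⟩2 The algorithm returns $\varnothing$ if $r(\varnothing)\le\eta$. It returns a nonempty set if $r(\varnothing)>C\eta$.

⟨1⟩3 For (b), let $\eta=q_0^{\gamma-1}$. Minzer and Zheng [19] prove that it is NP-hard to distinguish two-prover games with $q_0$ labels and value at least $1/2$ from those with value at most $\eta$. Make each question a feature, and let $g$ be the acceptance probability. Give the instance an extra bin that satisfies no constraint. Then $g(c)=0$, and $r(\varnothing)$ is the value of the game. Apply ⟨1⟩2.

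⟨1⟩4 For (c), consider equations $y_iy_jy_k=b$ over $\{1,-1\}$. For each $\delta\in(0,1/4)$, Håstad [20] proves that it is NP-hard to distinguish a satisfiable fraction of at least $1-\delta$ from one of at most $1/2+\delta$. Let $f$ be the mean of $b\,y_iy_jy_k$, and let $g=f-f(c)$. Since $f(-y)=-f(y)$, the two cases give $r(\varnothing)\ge1-2\delta$ and $r(\varnothing)\le4\delta$. Apply ⟨1⟩2 with $\eta=4\delta$ and a small $\delta$.

⟨1⟩5 **Q.E.D.** by ⟨1⟩1, ⟨1⟩3 and ⟨1⟩4.

A constant ratio below 2 for Vertex Cover is NP-hard under the Unique Games Conjecture [21]. A recent preprint [22] states this hardness without the conjecture.

## 7 Limits

- **The slack.** The size of an answer is compared with the optimum for a narrower interval or a larger margin. The results give no ratio against the optimum with no slack.
- **The oracle.** Theorems 1 and 2 count an exact solver call as one step. One call can take exponential time. Floating-point tolerances are not modelled.
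- **The constants.** They are not optimized. The bounds say little for a model with few features, and Theorem 4 says little for a feature with many bins.
- **The range of optimality.** Theorem 3 covers $d\ge2$ and $\varepsilon\le\varepsilon_0$. The best ratio for a large widening is not determined. The factor $1/\varepsilon$ in Theorem 4 is not shown to be necessary.
- **Classifiers without a solver.** Theorem 4 controls an output on both sides. It does not give Corollary 2 without an oracle.
- **Uncertain scores.** The outputs are taken as given. For Corollary 2, one may first move each table entry against the decision by a multiple of its deviation, as [1] does. This keeps the order. No confidence level is claimed.
- **Computer check.** Unlike the main results of [1], these proofs have not been checked in Lean. The algorithms have not been implemented.
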